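# A short proof of asymptotic normality for a smooth monotone regression estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dette, Neumeyer and Pilz monotonize a kernel regression estimate by inverting a smoothed distribution function of its values. We give a short, self-contained proof of their main result, the asymptotic normality of this estimate and of its inverse. As in their work, the data are i.i.d., the regression function is strictly increasing and twice continuously differentiable, and the result concerns interior points with positive slope. The estimate of the inverse is an average of lengths of level sets, and we linearize it by one application of dominated convergence. Neither uniform convergence rates nor a functional delta method are used, and both bandwidth regimes are treated at once. For a regression bandwidth with $nh_r^3\to\infty$ and $nh_r^5=O(1)$, the argument needs no smoothness of the second kernel and no lower bound for the second bandwidth.

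AMS Subject Classification: 62G05, 62G20

Keywords and Phrases: monotone regression, increasing rearrangement, level sets, Nadaraya-Watson estimator, local linear regression

## 1 Introduction

A kernel estimate of an increasing regression function $m$ need not be increasing. One remedy is to combine smoothing with isotonic regression [see Mammen (1991)]. Dette, Neumeyer and Pilz (2003, 2006) proposed another. They evaluate a preliminary estimate $\hat m$ with bandwidth $h_r$ on a grid and smooth the distribution function of these values with a kernel $K_d$ and a bandwidth $h_d$. The result $\hat m_I^{-1}$ estimates $m^{-1}$, and its inverse $\hat m_I$ estimates $m$. Theorems 3.1 and 3.2 of their 2003 report, which we call DNP, state that both are asymptotically normal.

The proof in DNP expands $K_d$ to second order and evaluates moments of the resulting double sums. It then passes to $\hat m_I$ by a second order expansion of the inversion functional. The remainders involve derivatives of $\hat m_I^{-1}$ and are controlled by the almost sure uniform rate of Mack and Silverman (1982). Both expansions require that $h_d$ is not too small.

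Birke and Dette (2005) studied the estimate for once differentiable regression functions, and Neumeyer (2007) obtained uniform rates for two modifications of it. The limit theory closest to the present paper concerns the unsmoothed rearrangement. Chernozhukov, Fernández-Val and Galichon (2010) proved its Hadamard differentiability. Their limit theorems start from a functional central limit theorem which, as they point out, fails for kernel regression. Volgushev (2019) derived a uniform linearization of the length of level sets, with an application to binary response models. Anevski and Fougères (2019) combined weak convergence of a local process with a truncation argument, for bandwidths of the same order as the stochastic error [see also Dette, Kroll and Volgushev (2026) for flat target functions].

In the present paper we prove the two theorems of DNP by looking at $\hat m$ at only one point at a time. The idea is as follows. Up to discretization, $\hat m_I^{-1}$ is an average over levels $y$ of the lengths

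$$\int_0^1 I\{\hat m(u)\le y\}\,du. \tag{1.1}$$

The indicator is in doubt only within a distance of order $\delta=(nh_r)^{-1/2}$ from $m^{-1}(y)$. Since $\delta$ is much smaller than $h_r$, on this scale $\hat m$ resembles a straight line with a random intercept. For such a line the length (1.1) is exactly linear in the intercept. The mean error of the linearization is at most the integral of the probability that $\hat m$ and the line lie on different sides of $y$. At distance $\lambda\delta$ from the crossing this probability tends to zero, and by Chebyshev's inequality it is $O(\lambda^{-2})$. Hence dominated convergence applies. The result for $\hat m_I$ then follows by reading the event $\hat m_I(t)\le y$ as $\hat m_I^{-1}(y)\ge t$.

Two of these devices are borrowed. The last one is the classical way of treating sample quantiles [see Ghosh (1971)] and isotonic estimates [see Durot and Lopuhaä (2018)]. Integrating pointwise error probabilities across a thin neighbourhood of a boundary is familiar from level set estimation [see Cadre (2006) or Mason and Polonik (2009)]. Here we use it to compare the estimated level set with that of a random line, rather than with the true level set.

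Section 2 describes the estimate and its representation as an average. Section 3 states the results and compares their assumptions with those of DNP. All proofs are in the appendix, where Lemma A.2 is the main step. Apart from elementary analysis and probability they use only Ljapunoff's central limit theorem.

## 2 Monotone smoothing by averaging level sets

Let

$$Y_j=m(X_j)+\sigma(X_j)\varepsilon_j,\qquad j=1,\dots,n, \tag{2.1}$$

where the pairs $(X_j,\varepsilon_j)$ are i.i.d. with $E[\varepsilon_j\mid X_j]=0$, $E[\varepsilon_j^2\mid X_j]=1$ and $E[\varepsilon_j^4]<\infty$. The $X_j$ take values in $[0,1]$ and have a positive density $f\in C^2[0,1]$. The function $\sigma$ is continuous on $[0,1]$, and $m\in C^2[0,1]$ is strictly increasing.

The kernels $K_r$ and $K_d$ are symmetric, vanish outside $[-1,1]$ and integrate to one. We assume that $K_r$ is square integrable and that $K_d\ge0$. We write $\kappa_2(K)=\frac12\int z^2K(z)\,dz$, and $\|\cdot\|$ denotes the norm of $L^2(\mathbb R)$. The preliminary estimate is the Nadaraya-Watson estimate

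$$\hat m(u)=\frac{\sum_{j=1}^nK_{r,u}\big(\frac{X_j-u}{h_r}\big)Y_j}{\sum_{j=1}^nK_{r,u}\big(\frac{X_j-u}{h_r}\big)},\qquad u\in[0,1], \tag{2.2}$$

with the value $0$ if the denominator vanishes. Here $K_{r,u}=K_r$ for $h_r\le u\le1-h_r$. For the remaining $u$ it is a boundary kernel in the usual sense. This means that, for a constant $C$ not depending on $u$ or $n$, the function $K_{r,u}(z)$ vanishes unless $|z|\le C$ and $u+h_rz\in[0,1]$, and

$$\int K_{r,u}(z)\,dz=1,\qquad \int zK_{r,u}(z)\,dz=0,\qquad \|K_{r,u}\|\le C. \tag{2.3}$$

This is the setting of DNP. We have spelled out the moment and boundary conditions used in their proofs and dropped their assumption that $K_d$ is twice differentiable.

The estimate of $m^{-1}$ is

$$\hat m_I^{-1}(y)=\frac1{Nh_d}\sum_{i=1}^N\int_{-\infty}^yK_d\Big(\frac{\hat m(i/N)-z}{h_d}\Big)dz, \tag{2.4}$$

and $m_N^{-1}$ denotes the same expression with $m$ in place of $\hat m$. Both are continuous distribution functions. For $t\in(0,1)$ let $\hat m_I(t)$ and $m_N(t)$ be solutions of $\hat m_I^{-1}(y)=t$ and $m_N^{-1}(y)=t$, respectively. If there are several solutions, any measurable choice will do.

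DNP observe that their construction is a smoothed version of the length of a level set. We use this fact in the following form, where

$$\hat G(y)=\frac1N\sum_{i=1}^NI\{\hat m(i/N)\le y\}.$$

**Lemma 2.1.** *For every $y\in\mathbb R$,*

$$\hat m_I^{-1}(y)=\int\hat G(y+h_dv)K_d(v)\,dv. \tag{2.5}$$

*If $m(0)+h_d\le y\le m(1)-h_d$, then*

$$\Big|m_N^{-1}(y)-\int m^{-1}(y+h_dv)K_d(v)\,dv\Big|\le\frac1N. \tag{2.6}$$

## 3 Main results – limit distributions

### 3.1 Asymptotic normality

Let $h_r,h_d>0$ and $N$ be deterministic sequences such that, as $n\to\infty$,

$$nh_r^5=O(1),\qquad nh_r^3\to\infty,\qquad nh_r=o(N^2), \tag{3.1}$$

$$h_r/h_d\to c\in(0,\infty]. \tag{3.2}$$

The hypotheses of DNP include (3.2), $nh_r^5=O(1)$, $n=O(N)$ and $nh_rh_d^2\to\infty$. Because (3.2) gives $h_d=O(h_r)$, these imply (3.1). Their additional condition $\log h_r^{-1}=o(nh_rh_d^3)$ is not needed.

For $t\in(0,1)$ with $m'(t)>0$ define

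$$b_n=\kappa_2(K_r)h_r^2\Big(\frac{m''f+2m'f'}{f}\Big)(t),\qquad \tilde s^2(t)=\frac{\sigma^2(t)}{f(t)}\int K_r^2(u)\,du, \tag{3.3}$$

and, if $c<\infty$,

$$s^2(t)=\frac{\sigma^2(t)m'(t)}{f(t)}\iiint K_d\big(w+cm'(t)(v-u)\big)K_d(w)K_r(u)K_r(v)\,dw\,du\,dv. \tag{3.4}$$

**Theorem 3.1.** *Suppose that the assumptions of Section 2, (3.1) and (3.2) hold. Let $y\in(m(0),m(1))$, put $t=m^{-1}(y)$ and assume $m'(t)>0$. If $c<\infty$, then*

$$\sqrt{nh_d}\Big(\hat m_I^{-1}(y)-m_N^{-1}(y)+\frac{b_n}{m'(t)}\Big)\overset{\mathcal D}{\Rightarrow}\mathcal N\Big(0,\frac{s^2(t)}{m'(t)^2}\Big).$$

*If $c=\infty$, the same holds with $\sqrt{nh_r}$ and $\tilde s^2(t)$ in place of $\sqrt{nh_d}$ and $s^2(t)$.*

**Theorem 3.2.** *Suppose that the assumptions of Section 2, (3.1) and (3.2) hold, and let $t\in(0,1)$ satisfy $m'(t)>0$. Then*

$$\sqrt{nh_d}\big(\hat m_I(t)-m_N(t)-b_n\big)\overset{\mathcal D}{\Rightarrow}\mathcal N(0,s^2(t))\qquad\text{if }c<\infty,$$

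$$\sqrt{nh_r}\big(\hat m_I(t)-m_N(t)-b_n\big)\overset{\mathcal D}{\Rightarrow}\mathcal N(0,\tilde s^2(t))\qquad\text{if }c=\infty.$$

These are the conclusions of Theorems 3.1 and 3.2 of DNP. To merge the two cases, put $\gamma=1/(cm'(t))$, with $\gamma=0$ if $c=\infty$, and

$$L(z)=\int K_r(z-\gamma v)K_d(v)\,dv,\qquad \tau^2=\frac{\sigma^2(t)}{f(t)}\|L\|^2. \tag{3.5}$$

Minkowski's inequality gives $\|L\|\le\|K_r\|$. If $c=\infty$, then $L=K_r$ and $\tau^2=\tilde s^2(t)$. If $c<\infty$, we substitute $u=z-\gamma w'$ and $v=z-\gamma w$ for $(z,w')$ in

$$\|L\|^2=\iiint K_r(z-\gamma w')K_r(z-\gamma w)K_d(w')K_d(w)\,dz\,dw'\,dw.$$

Since $w'=w+(v-u)/\gamma$ and $dz\,dw'=du\,dv/\gamma$, this yields $\tau^2=cs^2(t)$. In both cases it therefore suffices to use the factor $\sqrt{nh_r}$ and to obtain the variance $\tau^2/m'(t)^2$ in Theorem 3.1 and $\tau^2$ in Theorem 3.2.

### 3.2 Bias and choice of the bandwidths

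The next result is not needed for the theorems. It replaces the centering $m_N(t)$ by an explicit one and covers the local linear estimate.

**Corollary 3.3.** *Let the assumptions of Theorem 3.2 hold.*

*(1) We have*

$$\sqrt{nh_r}\Big(\hat m_I(t)-m(t)-b_n-\kappa_2(K_d)h_d^2\frac{m''(t)}{m'(t)^2}\Big)\overset{\mathcal D}{\Rightarrow}\mathcal N(0,\tau^2).$$

*If $h_d=o(h_r)$, then $\sqrt{nh_r}(\hat m_I(t)-m(t)-b_n)$ and $\sqrt{nh_r}(\hat m(t)-m(t)-b_n)$ have the same limit $\mathcal N(0,\tilde s^2(t))$.*

*(2) If $K_r\ge0$ and $\hat m$ is the local linear estimate with kernel $K_r$ (set to $0$ where it is undefined), then Theorems 3.1 and 3.2 and part (1) hold with $b_n=\kappa_2(K_r)h_r^2m''(t)$.*

On the basis of simulations DNP recommend $h_d=h_r^2$ or $h_d=h_r^3$. Neither choice is compatible with their conditions $nh_r^5=O(1)$ and $nh_rh_d^2\to\infty$. Both are covered here, for deterministic $h_r$ and $N$ satisfying (3.1).

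## 4 Appendix: proofs

Fix $t\in(0,1)$ with $a=m'(t)>0$ and put $\delta=(nh_r)^{-1/2}$. Conditions (3.1) and (3.2) say that

$$h_r^2=O(\delta),\qquad \delta=o(h_r),\qquad 1/N=o(\delta),\qquad h_d/h_r\to a\gamma. \tag{A.1}$$

In particular $b_n=O(\delta)$. Inequalities are asserted for all sufficiently large $n$. The letter $C$ denotes constants which depend neither on $n$ nor on the running variables.

**Proof of Lemma 2.1.** For $\xi\in\mathbb R$ the substitution $v=(\xi-z)/h_d$ gives

$$\frac1{h_d}\int_{-\infty}^yK_d\Big(\frac{\xi-z}{h_d}\Big)dz=\int I\{\xi\le y+h_dv\}K_d(v)\,dv.$$

Averaging over $\xi=\hat m(i/N)$ proves (2.5). Averaging over $\xi=m(i/N)$ proves (2.6), because exactly $\lfloor Nm^{-1}(y+h_dv)\rfloor$ of these values are at most $y+h_dv$. □

The following lemma collects the textbook facts about $\hat m$ that we need. For $k\in L^2(\mathbb R)$ define

$$W_n(k)=\frac{\delta}{f(t)}\sum_{j=1}^nk\Big(\frac{X_j-t}{h_r}\Big)\sigma(X_j)\varepsilon_j,$$

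which is linear in $k$.

**Lemma A.1.**

*(a) For $k\in L^2(\mathbb R)$ we have $E[W_n(k)^2]\le C\|k\|^2$ and $W_n(k)\overset{\mathcal D}{\Rightarrow}\mathcal N\big(0,\sigma^2(t)\|k\|^2/f(t)\big)$.*

*(b) For all $u\in[0,1]$ and $0<\eta\le1$ we have $P(|\hat m(u)-m(u)|\ge\eta)\le C\delta^2/\eta^2$.*

*(c) If $u_n$ is deterministic and $(u_n-t)/h_r\to w\in\mathbb R$, then*

$$\hat m(u_n)-m(u_n)=b_n+\delta\,W_n\big(K_r(\cdot-w)\big)+o_p(\delta).$$

**Proof of Lemma A.1.** (a) The summands are i.i.d. and centered. With $\sigma^2f=0$ outside $[0,1]$,

$$E[W_n(k)^2]=\frac1{f(t)^2}\int k^2(z)\,(\sigma^2f)(t+h_rz)\,dz.$$

This is at most $C\|k\|^2$ and converges to the stated variance. If $k$ is bounded, the fourth moments of the summands add up to $O(n\delta^4)=O(1/(nh_r^2))=o(1)$, so Ljapunoff's theorem applies. The bound $C\|k\|^2$ extends the convergence to all $k$, since bounded functions are dense in $L^2(\mathbb R)$.

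(b) Put $k_j=\delta^2K_{r,u}((X_j-u)/h_r)$ and

$$D=\sum_jk_j,\qquad B=\sum_jk_j\{m(X_j)-m(u)\},\qquad S=\sum_jk_j\sigma(X_j)\varepsilon_j.$$

Then $\hat m(u)-m(u)=(B+S)/D$ whenever $D\neq0$. From $\sum_jE[k_j^2]\le C\delta^2$ we get

$$\operatorname{Var}(D)\le C\delta^2,\qquad \operatorname{Var}(B)\le Ch_r^2\delta^2,\qquad E[S^2]\le C\delta^2.$$

By (2.3) and Taylor's formula, uniformly in $u$, we have $E[D]=f(u)+o(1)$ and

$$\begin{aligned}E[B]&=\int K_{r,u}(z)\{m(u+h_rz)-m(u)\}f(u+h_rz)\,dz\\&=\kappa_2(K_{r,u})h_r^2\,(m''f+2m'f')(u)+o(h_r^2).\end{aligned}$$

Hence $E[(B+S)^2]\le C\delta^2$. With $f_0=\frac12\min f$, Chebyshev's inequality bounds the probability in (b) by

$$P(D<f_0)+P(|B+S|\ge f_0\eta)\le C\delta^2+C\delta^2/\eta^2,$$

which suffices because $\eta\le1$.

(c) At $u=u_n$ we eventually have $K_{r,u}=K_r$, and the moments above give $D=f(t)+o_p(1)$ and $B=f(t)b_n+o_p(\delta)$. Moreover $S=f(t)\delta W_n(K_r(\cdot-w_n))$ with $w_n=(u_n-t)/h_r$. Translation is continuous in $L^2(\mathbb R)$, so by (a) replacing $w_n$ by $w$ changes $S$ by $o_p(\delta)$. Since $B+S=O_p(\delta)$, division by $D$ proves (c). □

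**Lemma A.2.** *For every deterministic sequence $y_n=m(t)+o(h_r)$,*

$$\hat m_I^{-1}(y_n)=m_N^{-1}(y_n)-\frac{b_n+\delta W_n(L)}{a}+o_p(\delta).$$

**Proof of Lemma A.2.** For $v\in[-1,1]$ and $\lambda\in\mathbb R$ define, suppressing the index $n$,

$$y=y_n+h_dv,\qquad x=m^{-1}(y),\qquad u=\frac1N\Big\lceil N\Big(x-\frac{b_n}a+\delta\lambda\Big)\Big\rceil,\qquad Z_v=W_n\big(K_r(\cdot-\gamma v)\big).$$

Only $Z_v$ is random, and uniformly in $v$ and $\lambda$

$$u-x=\delta\lambda-b_n/a+O(1/N). \tag{A.2}$$

In this proof we set $\hat m(u)=-\infty$ for $u\le0$ and $\hat m(u)=+\infty$ for $u>1$, which does not affect $\hat G$.

As $\lambda$ runs through $\mathbb R$, the point $u$ takes each value $i/N$ on an interval of length $1/(N\delta)$. Also, $u\le0$ if and only if $\lambda\le-(x-b_n/a)/\delta$. Therefore

$$\int\big[I\{\hat m(u)\le y\}-I\{u\le0\}\big]d\lambda=\frac{\hat G(y)}\delta,$$

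$$\int\big[I\{u\le0\}-I\{a\lambda+Z_v\le0\}\big]d\lambda=-\frac{x-b_n/a}\delta+\frac{Z_v}a.$$

Add these identities and integrate with respect to $K_d(v)\,dv$. Lemma 2.1 and the relation $\int Z_vK_d(v)\,dv=W_n(L)$ give, almost surely,

$$\begin{aligned}&\frac1\delta\Big(\hat m_I^{-1}(y_n)-m_N^{-1}(y_n)+\frac{b_n+\delta W_n(L)}a\Big)\\&\qquad=\iint\big[I\{\hat m(u)\le y\}-I\{a\lambda+Z_v\le0\}\big]K_d(v)\,d\lambda\,dv+O\Big(\frac1{N\delta}\Big).\end{aligned} \tag{A.3}$$

Let $p_n(v,\lambda)$ be the probability that the two indicators in (A.3) differ. The expected absolute value of the double integral is at most $\iint p_n(v,\lambda)K_d(v)\,d\lambda\,dv$. By dominated convergence it remains to show that

$$p_n(v,\lambda)\to0\quad\text{for }\lambda\ne0,\qquad\text{and}\qquad p_n(v,\lambda)\le\frac C{1+\lambda^2}. \tag{A.4}$$

*Convergence.* Fix $v$ and $\lambda\ne0$. By (A.1) and (A.2) we have $(x-t)/h_r\to\gamma v$ and $u-x=O(\delta)=o(h_r)$. Thus Lemma A.1(c) applies to $u$ with $w=\gamma v$. The mean value theorem and (A.2) give $m(u)-y=a\delta\lambda-b_n+o(\delta)$. Adding the two expansions, we obtain

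$$\frac{\hat m(u)-y}\delta=a\lambda+Z_v+r_n,\qquad r_n=o_p(1).$$

The indicators can differ only if $|a\lambda+Z_v|\le|r_n|$. The probability of this event tends to zero, because by Lemma A.1(a) the variable $a\lambda+Z_v$ has a limit law without an atom at $0$.

*Domination.* Let $J\subset(0,1)$ be a compact neighbourhood of $t$ on which $m'>0$. The difference quotient of $m$, extended by $m'$ on the diagonal, is continuous and positive on $[0,1]\times J$. It is therefore bounded below there by some $\rho\in(0,1]$. For large $n$ we have $x\in J$ for all $v$. By (A.2) there is a constant $\lambda_0>0$ such that, for $|\lambda|\ge\lambda_0$, the difference $u-x$ has the sign of $\lambda$ and $|u-x|\ge\delta|\lambda|/2$.

For such $\lambda$ we compare both indicators with $I\{\lambda\le0\}$. The first agrees with it if $u\notin(0,1]$. If $u\in(0,1]$, it can disagree only when

$$|\hat m(u)-m(u)|\ge|m(u)-m(x)|\ge\rho|u-x|.$$

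By Lemma A.1(b) with $\eta=\rho|u-x|$, this has probability at most $C/\lambda^2$. The second indicator can disagree only when $|Z_v|\ge a|\lambda|$, which by Lemma A.1(a) also has probability at most $C/\lambda^2$. For $|\lambda|<\lambda_0$ we use $p_n\le1$. This proves (A.4). □

**Proof of Theorem 3.1.** Take $y_n=m(t)$ in Lemma A.2. By Lemma A.1(a), $W_n(L)\overset{\mathcal D}{\Rightarrow}\mathcal N(0,\tau^2)$. This gives the assertion in the form stated after (3.5). □

**Proof of Theorem 3.2.** The function $m^{-1}$ is continuously differentiable near $m(t)$, with derivative $1/a$ at that point. For fixed $\eta>0$, it follows from (2.6), (A.1) and $\int vK_d(v)\,dv=0$ that

$$m_N^{-1}\big(m(t)\pm\eta h_r\big)=t\pm\eta h_r/a+o(h_r).$$

Since $m_N^{-1}$ is nondecreasing, this shows that $m_N(t)=m(t)+o(h_r)$.

Now fix $z\ne0$ and put $y_n=m_N(t)+b_n+\delta z$, so that $y_n=m(t)+o(h_r)$. We use (2.6) at $y_n$ and at $m_N(t)$ and apply the mean value theorem under the integral. This yields $m_N^{-1}(y_n)=t+(b_n+\delta z)/a+o(\delta)$, and Lemma A.2 becomes

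$$\frac a\delta\big(\hat m_I^{-1}(y_n)-t\big)=z-W_n(L)+o_p(1). \tag{A.5}$$

Because $\hat m_I^{-1}$ is nondecreasing,

$$P\big(\hat m_I^{-1}(y_n)>t\big)\le P\Big(\frac{\hat m_I(t)-m_N(t)-b_n}\delta\le z\Big)\le P\big(\hat m_I^{-1}(y_n)\ge t\big).$$

By (A.5) both bounds converge to the distribution function of $\mathcal N(0,\tau^2)$ at $z$. This is the assertion in the form stated after (3.5). □

**Proof of Corollary 3.3.** (1) Use (2.6) at $y=m_N(t)$, which tends to $m(t)$, and expand $m^{-1}$ to second order. Since $(m^{-1})''(m(t))=-m''(t)/a^3$ and $h_d^2=O(\delta)$, we get

$$m^{-1}(m_N(t))=t+\kappa_2(K_d)h_d^2\,m''(t)/a^3+o(\delta).$$

Applying $m$ gives $m_N(t)=m(t)+\kappa_2(K_d)h_d^2m''(t)/a^2+o(\delta)$, and the first claim follows from Theorem 3.2. If $h_d=o(h_r)$, then $h_d^2=o(\delta)$ and $L=K_r$. The limit for $\hat m(t)$ is given by Lemma A.1(a) and (c).

(2) The proofs above use the form of $\hat m$ only through parts (b) and (c) of Lemma A.1, so it suffices to verify these. Put $z_j=(X_j-u)/h_r$, $k_j=\delta^2K_r(z_j)$ and

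$$D_l=\sum_jk_jz_j^l,\qquad R_l=\sum_jk_jz_j^l\{Y_j-m(u)-m'(u)(X_j-u)\},\qquad M=\begin{pmatrix}D_0&D_1\\D_1&D_2\end{pmatrix}.$$

If $M$ is invertible, $\hat m(u)-m(u)$ is the first component of $M^{-1}(R_0,R_1)^T$. As before, $\operatorname{Var}(D_l)\le C\delta^2$ and $E[R_l^2]\le C(\delta^2+h_r^4)\le C\delta^2$.

We have $E[D_l]=\int z^lK_r(z)f(u+h_rz)\,dz$, where the range of integration contains $[0,1]$ or $[-1,0]$. Since $K_r$ is nonnegative and symmetric, the smallest eigenvalue of $E[M]$ is bounded away from zero, uniformly in $u$. By Chebyshev's inequality, outside an event of probability at most $C\delta^2$ the same holds for $M$, and then $|\hat m(u)-m(u)|\le C(|R_0|+|R_1|)$. This gives (b).

At $u=u_n$ the matrix $M$ converges in probability to $f(t)\operatorname{diag}(1,2\kappa_2(K_r))$. Hence $\hat m(u_n)-m(u_n)=R_0/f(t)+o_p(\delta)$. With $S$ as in the proof of Lemma A.1, the difference $R_0-S$ has mean $f(t)\kappa_2(K_r)h_r^2m''(t)+o(h_r^2)$ and variance $O(h_r^4\delta^2)$. Treating $S$ as before proves (c) with the stated $b_n$. □
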